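\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Optimal e-values for stochastic dominance and forecast calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
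\maketitle

\begin{abstract}
Calibration of quantile forecasts and validity of a stream of p-values are hypotheses of stochastic dominance with respect to the uniform distribution. Sequential tests bet against them with monotone densities, which have to be learned from the data. This article determines, with sharp constants, how much evidence is lost by learning. Let $\ell_n$ be the log-evidence that the best monotone density, chosen in hindsight, extracts from $n$ observations. We construct an explicit e-process which loses little more than an explicit amount $\Psi_n(\ell_n)$ on every data sequence. The function $\Psi_n$ has three regimes, with transitions at $\frac12\log n$ and $\log^4 n$, and behaves like $2\sqrt{\ell_n}$ in the last one. To leading order, not even a p-value for a fixed sample size can guarantee a smaller loss. Against bounded densities near a given $f$, the minimax regret is asymptotically $\frac32 n^{1/3}\int (f'^2/f)^{1/3}$, and the same e-process attains it at all $f$. The formula extends to tests of probabilistic calibration against unimodal, U-shaped and other piecewise monotone alternatives. It follows that the optimal expected sample size at level $\alpha$ has a second order term of size $\log^{1/3}(1/\alpha)$. The results rest on an exact finite sample formula for the likelihood ratio of the Grenander estimator.
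\end{abstract}

\section{Introduction}

Calibration of probabilistic forecasts is usually checked with the probability integral transform (PIT), which should be uniformly distributed. Bias typically produces a monotone PIT density, and dispersion errors produce a unimodal or U-shaped one. \citet{AHZ} showed how to monitor the PIT in real time. Before each observation one chooses a density on the unit interval, and the accumulated evidence is multiplied by the value of this density at the next PIT. Under calibration, the product ever reaches $1/\alpha$ with probability at most $\alpha$.

For quantile forecasts, their null hypothesis only says that the observations $Z_1,Z_2,\dots$ are stochastically greater (or smaller) than uniform. They proved that the valid densities are then essentially the decreasing (or increasing) ones. Decreasing densities are also the p-to-e calibrators of \citet{VW}, so the same problem arises whenever p-values are accumulated over time. Validity is thus settled. Power depends on how well the density is chosen, and the natural benchmark is
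\begin{equation}\label{eq:ell}
 \ell_n=\max_f\sum_{t=1}^n\log f(Z_t),
\end{equation}
where the maximum is over all decreasing densities. It is attained by the estimator of \citet{Grenander}.

\citet{AHZ} proposed to bet with the Grenander estimator of the past observations, mixed with the uniform density with weight $1/t$. This can fall far short of the benchmark. Consider a forecaster whose bias slowly decreases but never disappears, so that $Z_t$ increases strictly to $1/2$. Every observation lies outside the support of the current estimate, and the product tends to zero, although $\ell_n\ge n\log 2$. This raises the question of how much of $\ell_n$ a valid test can guarantee, and whether a sequential test must give up more than a test with a fixed sample size.

We answer both questions. Earlier work is reviewed in Section~\ref{sec:lit}, and Section~\ref{sec:lr} gives the exact moment generating function of $\ell_n$ under uniformity. Section~\ref{sec:e} contains the main results. Theorem~\ref{thm:all} identifies the optimal loss relative to $\ell_n$, without restrictions on the densities or the order of the data, and shows that optional stopping does not increase it to leading order. Theorem~\ref{thm:bounded} gives the sharp local and global minimax regret for bounded densities. Theorem~\ref{thm:piece} carries this over to probabilistic calibration, and Theorem~\ref{thm:time} concerns the expected sample size. All proofs are in Appendix~\ref{app}.

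\section{Related literature}\label{sec:lit}

The closest work is by \citet{HWR}, who study the choice of a calibrator as online monotone density estimation. For bounded classes they obtain an expected excess loss of order $n^{1/3}$ under independent sampling, and a pathwise regret bound of order $\sqrt{n\log n}$. We find the exact pathwise rate and its constant, and we also treat the unrestricted class, whose worst case regret is infinite already for $n=1$. Other sequential tests for stochastic dominance are given by \citet{HR} and \citet{ACST}, and for uniformity by \citet{HC}. In \citet{WR}, monotonicity is the null hypothesis rather than the alternative.

By the theorem of \citet{Shtarkov}, the minimax regret under logarithmic loss is the logarithm of the integral of the maximized likelihood. Our e-values are penalized versions of his normalized maximum likelihood, in the spirit of the luckiness functions in \citet{Grunwald}. For smooth parametric models the integral is governed by the Fisher information \citep{Rissanen}, and Theorem~\ref{thm:bounded} is a nonparametric counterpart of that result. The exponent $1/3$ is familiar from online isotonic regression \citep{KKM} and from the coding of monotone distributions \citep{Shamir}. The term $\frac32n^{1/3}$ appears in a lower bound for the coding of patterns \citep{OS}. In Gaussian models, Shtarkov's integral is a sum of intrinsic volumes \citep{Mourtada}, and \citet{GV} computed these for bounded monotone sequences.

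Our combinatorial tool is the classical decomposition of a random walk along its convex minorant \citep{SA,Spitzer,AP}. \citet{GP} applied it to the Grenander estimator under uniformity and obtained limit laws with logarithmic centring. Proposition~\ref{prop:blocks} is a likelihood-weighted form of their representation, which we use far out in the tail. The tilting of a Poisson process of blocks in our lower bound follows a method for counting convex lattice polygons \citep{Sinai,VZ}. For mixture tests in one-parameter exponential families, \citet{Pollak} showed that the second order term of the expected sample size is of order $\log\log(1/\alpha)$. The Bayesian reduction behind the lower bound in Theorem~\ref{thm:time} is in the same spirit.

\section{The Grenander likelihood ratio}\label{sec:lr}

Let $(Z_t)_{t\in\N}$ take values in $(0,1]$ and be adapted to a filtration $(\F_t)_{t\ge0}$. The word decreasing is used in the weak sense. A \emph{calibrator} is a decreasing probability density on $(0,1]$.

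\begin{defn}
The hypothesis $\cH$ consists of all distributions $P$ with $P(Z_t\le z\mid\F_{t-1})\le z$ for all $t\in\N$ and $z\in(0,1]$. We write $U$ for the distribution of independent uniform observations.
\end{defn}

The hypothesis allows dependence and distributions that change over time. An observation equal to zero would refute it, and we then set all e-values to infinity. Calibration of quantile forecasts at lag one is the intersection of two such hypotheses, one for the lower quantile PIT and one for one minus the upper quantile PIT. It is tested by averaging two e-processes; see \citet{AHZ} for the definitions and for the reduction of higher lags to subsequences.

The Grenander estimator $\hat f_n$ is the left derivative of the least concave majorant of the empirical distribution function. It divides the ordered sample into \emph{blocks} $(k_j,\lambda_j)$, $j=1,\dots,m$. Block $j$ contains $k_j$ observations, and $\hat f_n$ equals $\lambda_j$ on the corresponding interval, which has length $k_j/(n\lambda_j)$. Beyond the largest observation $\hat f_n$ vanishes. Hence
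\[
 \ell_n=\sum_{j=1}^m k_j\log\lambda_j=n\int_0^1\hat f_n\log\hat f_n\diff z\ \ge 0 .
\]
Put $g(x)=\Gamma(1+x)\ee^xx^{-x}$, and define a measure $\nu$ on $\N\times(0,\infty)$ by
\[
 \nu(\{k\}\times \mathrm{d}\lambda)=\frac{1}{g(k)}\,\frac{\mathrm{d}\lambda}{\lambda}.
\]

\begin{prop}\label{prop:blocks}
For every non-negative, measurable, symmetric function $G$ of the blocks,
\begin{equation}\label{eq:blocks}
 \E_U\big(\ee^{\ell_n}G\big)=g(n)\sum_{m\ge1}\frac1{m!}\int G\;\one\Big\{\sum_{j=1}^mk_j=n,\ \sum_{j=1}^m\frac{k_j}{\lambda_j}\le n\Big\}\diff\nu^{\otimes m}.
\end{equation}
\end{prop}

So after weighting by the likelihood ratio, the blocks interact only through two additive constraints, and their logarithmic levels are spread according to Lebesgue measure. For $\beta>0$ define
\[
 M_n(\beta)=\E_U\exp\{(1-\beta^{-2})\ell_n\},\qquad \Phi_n(\beta)=(\beta-1)\log n+\beta^2-1,
\]
and let $[y^n]$ extract the coefficient of $y^n$ from a power series.

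\begin{thm}\label{thm:mgf}
For all $n\in\N$ and $\beta>0$,
\begin{equation}\label{eq:mgf}
 M_n(\beta)=\frac{g(n)}{g(n/\beta^2)}\,[y^n]\exp\Big(\sum_{k\ge1}\gamma_k\frac{y^k}{k}\Big),\qquad \gamma_k=\frac{\beta^2g(k/\beta^2)}{g(k)} .
\end{equation}
Furthermore,
\begin{itemize}
\item[(i)] $\log M_n(\beta)\le\Phi_n(\beta)+2\beta$ for $\beta\ge1$, and $M_n(\beta)\le n^{\beta-1}$ for $\beta\le1$;
\item[(ii)] $\log M_n(\beta_n)\sim\Phi_n(\beta_n)$ whenever $\liminf\beta_n>1$ and $\beta_n^2=o(n)$.
\end{itemize}
\end{thm}

For example, $\E_U\ee^{\ell_2/2}=1+\pi/2$, which can also be checked by direct integration.

\section{E-values}\label{sec:e}

\subsection{Construction of the e-process}

An \emph{e-value} for a hypothesis is a non-negative random variable with expectation at most one under each of its distributions. A \emph{test supermartingale} is a non-negative supermartingale under each of them, with initial value at most one. An adapted non-negative process $(e_n)$ bounded by a test supermartingale is an \emph{e-process}: it is an e-value at every stopping time, and $P(\sup_ne_n\ge1/\alpha)\le\alpha$ under the hypothesis.

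For a continuous function $\Theta:[0,\infty)\to[0,\infty)$, let
\begin{align*}
 V_n(\Theta)&=\log g(n)+\sum_{k=1}^n\frac1{g(k)}\int_0^\infty \ee^{-k\Theta(\lambda)/\lambda}\,\frac{\mathrm{d}\lambda}{\lambda},\\
 E_n^\Theta&=\exp\Big\{\ell_n-n\int_0^1\Theta(\hat f_n)\diff z-V_n(\Theta)\Big\}.
\end{align*}

\begin{prop}\label{prop:valid}
Let $N\in\N$.
\begin{itemize}
\item[(i)] For $\beta>1$ there is a test supermartingale for $\cH$ whose value at each time $n\le N$ is at least $\exp\{(1-N/(n\beta^2))\ell_n\}/M_N(\beta)$.
\item[(ii)] If $\lambda\mapsto\lambda\log\lambda-\Theta(\lambda)$ is convex, there is a test supermartingale for $\cH$ whose value at time $N$ is $E_N^\Theta$.
\end{itemize}
\end{prop}

We mix over both families. The weights $w_N=1/\log(\ee N)-1/\log(\ee(N+1))$ sum to one. Set
\begin{equation}\label{eq:e1}
 e_n^{(1)}=\int_1^\infty\sum_{n\le N\le n\beta^2}w_N\exp\Big\{\Big(1-\frac N{n\beta^2}\Big)\ell_n-\Phi_N(\beta)-2\beta\Big\}\frac{\mathrm{d}\beta}{\beta^2}.
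\end{equation}
Next, fix a countable set of strictly positive $C^2$ functions $\theta$ on $[0,\infty)$, each constant outside a compact set, which is uniformly dense among the positive continuous functions on every compact interval. Enumerate all pairs $(\theta_i,b_i)$ of such a function and an integer $b_i\ge2$, and put
\begin{gather*}
 \kappa_b(\lambda)=\{\lambda\log(\lambda/b)-\lambda+b\}\one\{\lambda>b\},\qquad \Theta_{n,i}=n^{-2/3}\theta_i+\tfrac12\kappa_{b_i},\\
 e_n^{(2)}=\frac1{n(n+1)}\sum_i2^{-i}E_n^{\Theta_{n,i}}.
\end{gather*}
The sum is over the $i\le n$ with $2\sup_\lambda\lambda\theta_i''(\lambda)\le n^{2/3}$. This condition ensures the convexity required in Proposition~\ref{prop:valid}, and each $i$ satisfies it eventually. Since mixtures of test supermartingales are test supermartingales,
\begin{equation}\label{eq:e}
 e_n=\big(1+e_n^{(1)}+e_n^{(2)}\big)/3
\end{equation}
is an e-process for $\cH$. It depends on the data only through $\hat f_n$. It needs no time horizon and no bound on the alternative.

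\subsection{Arbitrary calibrators}

For $x\ge0$ define
\begin{equation}\label{eq:psi}
 \Psi_n(x)=\min_{\beta\ge1}\big\{x/\beta^2+(\beta-1)\log n+\beta^2-1\big\}.
\end{equation}
This function is increasing and concave in $x$, with $\Psi_n(0)=0$.

\begin{thm}\label{thm:all}
\begin{itemize}
\item[(i)] There is a universal constant $C$ such that for all $n\in\N$, all $x\ge0$ and every sample with $\ell_n\ge x$,
\[
 \log e_n\ge x-\Psi_n(x)-C\sqrt{1+\Psi_n(x)}.
\]
\item[(ii)] If $x=x_n\to\infty$ and $x=o(n^2)$, then
\[
 \log U(\ell_n\ge x)=-x+(1+o(1))\Psi_n(x).
\]
Consequently, any p-values $p_n=p_n(Z_1,\dots,Z_n)$ that are valid under $U$ for the fixed sample size $n$ satisfy
\[
 \inf_{\{\ell_n\ge x\}}\log(1/p_n)\le x-(1+o(1))\Psi_n(x).
\]
\end{itemize}
\end{thm}

The reciprocal of an e-value is a p-value, so part (ii) applies to every e-value and every betting strategy. It also shows that the anytime-valid p-value $1/e_n$ matches the exact p-value of the non-sequential likelihood ratio test, on the logarithmic scale, in both the main term and the correction.

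Minimizing in \eqref{eq:psi} gives three regimes. First, $\Psi_n(x)=x$ for $x\le1+\frac12\log n$, because this much apparent evidence arises from overfitting alone. Beyond that point, as $n\to\infty$,
\[
 \Psi_n(x)\sim\begin{cases}\frac32(2x)^{1/3}(\log n)^{2/3}-\log n,& \frac12\log n\le x\ll\log^4n,\\[2pt] 2\sqrt x,& x\gg\log^4n.\end{cases}
\]
In particular, whenever $\ell_n/\log n\to\infty$, the e-process retains asymptotically all of the log-evidence of the best calibrator. In the example from the introduction, $\log e_n\ge n\log2-O(\sqrt n)$.

\subsection{Bounded calibrators}

A smaller loss is possible relative to bounded calibrators. For $0\le a<1<b<\infty$, let $\cD_{a,b}$ be the set of calibrators with $a\le f\le b$. It is compact in the $L^1$ distance, and open and closed subsets are understood relative to it. The \emph{regret} of a function $E$ of the sample with respect to a set $\cC$ of densities is
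\[
 \Reg_n(E,\cC)=\sup_{z\in(0,1]^n}\ \sup_{f\in\cC}\Big\{\sum_{t=1}^n\log f(z_t)-\log E(z)\Big\},
\]
where pairs $(z,f)$ with likelihood zero are ignored. With $f'$ the almost everywhere derivative and $0/0=0$, define
\[
 J(f)=\int_0^1\Big(\frac{f'(z)^2}{f(z)}\Big)^{1/3}\diff z .
\]

\begin{thm}\label{thm:bounded}
Let $0\le a<1<b<\infty$, and let $\cC\subset\cD_{a,b}$ be non-empty.
\begin{itemize}
\item[(i)] If $\cC$ is closed, the e-process \eqref{eq:e} satisfies
\[
 \limsup_{n\to\infty}n^{-1/3}\Reg_n(e_n,\cC)\le\tfrac32\sup_{f\in\cC}J(f).
\]
\item[(ii)] If $\cC$ is open, all e-values $E_n=E_n(Z_1,\dots,Z_n)$ for $U$ satisfy
\[
 \liminf_{n\to\infty}n^{-1/3}\Reg_n(E_n,\cC)\ge\tfrac32\sup_{f\in\cC}J(f).
\]
\end{itemize}
\end{thm}

The functional $J$ is upper semicontinuous (Lemma~\ref{lem:dual}). Letting $\cC$ shrink to a point therefore shows that the local minimax regret at $f$ is $\frac32J(f)n^{1/3}$, and that one e-process attains it at every bounded calibrator. The choice $\cC=\cD_{a,b}$ gives the global constant.

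\begin{cor}\label{cor:const}
The minimax regret with respect to $\cD_{a,b}$, whether over e-processes for $\cH$ or over e-values for $U$, is $(\frac32+o(1))\Lambda_{a,b}^{2/3}\,n^{1/3}$, where
\[
 \Lambda_{a,b}=\min_{-1/(b-1)<t<1/(1-a)}\ \int_a^b\frac{\mathrm{d}\lambda}{\sqrt{\lambda\{1+t(\lambda-1)\}}}.
\]
\end{cor}

The choices $t=1$ (for $a>0$) and $t=1/2$ show that $\Lambda_{a,b}\le\log(b/a)$ and $\Lambda_{0,b}\le2\sqrt2\operatorname{arsinh}\sqrt b$. E-values for $U$ are exactly the sub-probability densities on $(0,1]^n$, so Corollary~\ref{cor:const} also gives the minimax regret of online monotone density estimation.

\subsection{Continuous uniform distribution}

Probabilistic calibration at lag one is the simple hypothesis $U$, and here one also wants to detect dispersion errors. Let $\cM^r_{a,b}$ be the set of densities with $a\le f\le b$ that are monotone on each member of some partition of $(0,1]$ into at most $r$ intervals. We again use the $L^1$ distance. The case $r=2$ covers monotone, unimodal and U-shaped densities, with unknown turning point.

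\begin{thm}\label{thm:piece}
There is an e-process $(\tilde e_n)$ for $U$ such that, for all $r\in\N$ and $0<a<1<b<\infty$, both parts of Theorem~\ref{thm:bounded} hold with $\cM^r_{a,b}$ in place of $\cD_{a,b}$ and $\tilde e_n$ in place of $e_n$.
\end{thm}

Thus not knowing the type of miscalibration, or the number and position of the turning points, leaves the leading constant unchanged. No bandwidth has to be selected.

\subsection{Expected sample size}

A \emph{level $\alpha$ test} is a stopping time $\tau$ of the observations with $P(\tau<\infty)\le\alpha$ for all $P\in\cH$. An example is $\tau_\alpha=\inf\{n:e_n\ge1/\alpha\}$. Let $P_f$ and $\E_f$ refer to independent observations with density $f$, and put $K(f)=\int f\log f$. Every level $\alpha$ test has $K(f)\E_f\tau\ge\log(1/\alpha)$ when $K(f)>0$. For a known bounded calibrator $f$, the one-sided sequential probability ratio test attains this bound up to an additive constant.

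\begin{thm}\label{thm:time}
Let $\cC\subset\cD_{a,b}$ be closed, with non-empty interior, and not contain the uniform density. There are constants $c_1,c_2>0$ such that for all small $\alpha$ and every level $\alpha$ test $\tau$, with $A=\log(1/\alpha)$,
\[
 \sup_{f\in\cC}K(f)\E_f\tau\ge A+c_1A^{1/3},\qquad\text{whereas}\qquad\sup_{f\in\cC}K(f)\E_f\tau_\alpha\le A+c_2A^{1/3}.
\]
\end{thm}

\section{Discussion}

The Grenander estimator leads to optimal e-values when it is fitted to all current data and its likelihood ratio is then corrected for overfitting. The correction can be computed because the blocks of the estimator are almost independent under likelihood weighting. Our lower bounds only use validity under $U$ at a fixed sample size, while the e-process \eqref{eq:e} is valid under all of $\cH$ at all times. To leading order, the loss is therefore due to not knowing the alternative, and neither optional stopping nor dependence under the null hypothesis adds to it.

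The optimality is in the worst case, and a method tailored to smooth densities can do better at a given smooth alternative. The lower order terms in \eqref{eq:e} have not been optimized, and we make no claim about power in small samples. Theorem~\ref{thm:time} determines the order of the second term but not its constant, which remains open.

\appendix
\section{Proofs of theoretical results}\label{app}

We first collect some facts about $g$. It is increasing with $g(0+)=1$, because the digamma function at $1+x$ exceeds $\log x$. By Binet's formula, $g(x)/\sqrt{2\pi x}$ decreases to one. Moreover,
\begin{equation}\label{eq:g}
 g(x)\le1+\sqrt{2\pi x},\qquad\sum_{k\ge1}\frac1{kg(k)}=1,\qquad\int_{-\infty}^\infty \ee^{-x(v-1+\ee^{-v})}\diff v=\frac{g(x)}x .
\end{equation}
The second formula is the classical identity $\sum_kk^{k-1}\ee^{-k}/k!=1$, and the third is a gamma integral. For the first, write $g(x)=\int_{-x}^\infty \ee^{-w(s)}\diff s$ with $w(s)=s-x\log(1+s/x)$. For $s<0$ we have $w(s)\ge s^2/(2x)$, so this range contributes at most $\sqrt{\pi x/2}$. For $s>0$, the inequality $\ee^u\ge1+u+u^2/2$ at $u=\sqrt{2w/x}$ shows that the inverse function satisfies $s(w)\le\sqrt{2xw}+w$. This range contributes $\int_0^\infty s(w)\ee^{-w}\diff w\le\sqrt{\pi x/2}+1$.

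Let $B_j(s)=\sum_{k\ge1}k^j\ee^{-ks}/g(k)$. Comparison with integrals gives, for all $s>0$ and $j=1,2$,
\begin{equation}\label{eq:B}
 B_0(s)\le(2s)^{-1/2},\qquad B_j(s)\le Cs^{-j-1/2},
\end{equation}
and also $B_0(s)\sim(2s)^{-1/2}$ and $B_1(s)\sim(2s)^{-3/2}$ as $s\downarrow0$.

\begin{proof}[Proof of Proposition \ref{prop:blocks}]
Under $U$, the scaled spacings $x_i=n(Z_{(i)}-Z_{(i-1)})$, with $Z_{(0)}=0$, have density $n!/n^n$ on $\{x\in(0,\infty)^n:\sum_ix_i\le n\}$. Divide them into consecutive groups of sizes $k_1,\dots,k_m$ with sums $s_1,\dots,s_m$. Outside a null set, these groups are the blocks if and only if two conditions hold: the levels $\lambda_j=k_j/s_j$ decrease strictly, and in each group $j$ the first $i$ spacings sum to more than $is_j/k_j$ for $0<i<k_j$.

For almost every vector of $k$ spacings, exactly one cyclic shift satisfies the second condition, namely the one that starts after the minimum of the centred partial sums. The vectors that satisfy it and have sum in $\mathrm{d}s$ thus have volume $s^{k-1}\diff s/k!$. Multiplying by the likelihood factor $\lambda^k=(k/s)^k$ gives
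\[
 \frac{k^k}{k!}\,\frac{\mathrm{d}s}s=\frac{\ee^k}{g(k)}\,\frac{\mathrm{d}\lambda}\lambda .
\]
By symmetry, the ordering of the levels can be replaced by the factor $1/m!$. Finally, $(n!/n^n)\prod_j\ee^{k_j}=g(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mgf}]
Put $\varepsilon=\beta^{-2}$. Let $I(t)$ be the sum over $m$ in \eqref{eq:blocks} for $G=\prod_j\lambda_j^{-\varepsilon k_j}$, with the second constraint replaced by $\sum_jk_j/\lambda_j\le t$. Then $M_n(\beta)=g(n)I(n)$. Scaling all levels shows that $I(t)=(t/n)^{\varepsilon n}I(n)$, so
\[
 \ee^{\varepsilon n}\int_0^\infty\varepsilon \ee^{-\varepsilon t}I(t)\diff t=g(\varepsilon n)I(n).
\]
On the left, integrate over $t$ first. The second constraint becomes the factor $\prod_j\ee^{-\varepsilon k_j/\lambda_j}$, and the integral factorizes. By \eqref{eq:g}, a block of size $k$ contributes
\[
 \frac1{g(k)}\int_0^\infty \ee^{-\varepsilon k(\log\lambda-1+1/\lambda)}\frac{\mathrm{d}\lambda}\lambda=\frac{g(\varepsilon k)}{\varepsilon kg(k)}=\frac{\gamma_k}k .
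\]
Summing over $m$ and over the sizes proves \eqref{eq:mgf}.

(i) Let $c_m=[y^m](1-y)^{-\beta}=\prod_{j\le m}(1+(\beta-1)/j)$. If $\beta\le1$, then $\gamma_k\le\beta$ and the prefactor in \eqref{eq:mgf} is at most one, so $M_n(\beta)\le c_n\le n^{\beta-1}$. If $\beta\ge1$, the prefactor lies in $[1,\beta]$, the sequence $(c_m)$ increases, and $d_k=\gamma_k-\beta$ satisfies
\[
 \max\{0,\beta^2/g(k)-\beta\}\le d_k\le\beta^2/g(k).
\]
The power series in \eqref{eq:mgf} is $(1-y)^{-\beta}\exp(\sum_kd_ky^k/k)$, and $\sum_kd_k/k\le\beta^2$ by \eqref{eq:g}. Hence $M_n(\beta)\le\beta c_n\exp(\beta^2)$. The claim follows from $\log c_n\le(\beta-1)(1+\log n)$.

(ii) Write $\beta=\beta_n$ and fix $q\in\N$. Let $S=\sum_{k\le q}kN_k$, where the $N_k$ are independent Poisson variables with means $d_k/k$. Discarding the $d_k$ with $k>q$ gives
\[
 M_n(\beta)\ge\exp\Big(\sum_{k\le q}d_k/k\Big)\,\E\big(c_{n-S}\one\{S\le n\}\big).
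\]
Since $\E S\le q\beta^2=o(n)$, the expectation is eventually at least $c_{\lfloor n/2\rfloor}/2$. From $\log(1+u)\ge u/(1+u)$ we get $\log c_m\ge(\beta-1)\log((m+\beta)/\beta)$. Therefore
\[
 \log M_n(\beta)\ge\Phi_n(\beta)-\beta^2\sum_{k>q}\frac1{kg(k)}-\beta\{1+\log q+\log(2\beta)\}.
\]
As $\liminf\beta_n>1$, the quantity $\Phi_n(\beta)$ is of order $\beta(\log n+\beta)$, so the last term is $o(\Phi_n(\beta))$. Let $n\to\infty$ and then $q\to\infty$, and combine with (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Let $G\ge0$ be a measurable function on $(0,1]^N$ that decreases in each coordinate and has integral at most one. For $n\le N$, let $G_n$ be its integral over the last $N-n$ coordinates. Then $G_n$ decreases in its last argument, so under $\cH$
\[
 \E\{G_n(Z_1,\dots,Z_n)\mid\F_{n-1}\}\le\int_0^1G_n(Z_1,\dots,Z_{n-1},z)\diff z=G_{n-1}(Z_1,\dots,Z_{n-1}).
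\]
Kept constant after time $N$, this is a test supermartingale.

(i) Put $\varepsilon=\beta^{-2}$ and $G=\ee^{(1-\varepsilon)\ell_N}/M_N(\beta)$, which is decreasing by \eqref{eq:ell}. Using $\hat f_n$ as a candidate in the maximum that defines $\ell_N$ gives
\[
 M_N(\beta)G_n\ge \ee^{(1-\varepsilon)\ell_n}\Big(\int_0^1\hat f_n^{1-\varepsilon}\diff z\Big)^{N-n}.
\]
By Jensen's inequality the integral is at least $\exp(-\varepsilon\int\hat f_n\log\hat f_n)=\ee^{-\varepsilon\ell_n/n}$.

(ii) We have $N\int\Theta(\hat f_N)\ge\sum_jk_j\Theta(\lambda_j)/\lambda_j$. Apply \eqref{eq:blocks} and replace its two constraints by $k_j\le N$ for all $j$. This gives $\E_UE_N^\Theta\le1$. Up to a constant factor, $E_N^\Theta=\exp\{N\int\Upsilon(\hat f_N)\}$ with the convex function $\Upsilon(\lambda)=\lambda\log\lambda-\Theta(\lambda)$. Decreasing an observation raises the least concave majorant, so the new estimator majorizes the old one. By the Hardy--Littlewood--P\'olya inequality, $\int\Upsilon(\hat f_N)$ cannot decrease. We may thus take $G=E_N^\Theta$.
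\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
(i) If $x\le\frac12\log n$, then $\Psi_n(x)=x$, and $e_n\ge1/3$ suffices. Otherwise $\Psi_n(x)\ge\frac12\log n$. Let $\beta_0$ be the minimizer in \eqref{eq:psi}, so that $\beta_0^2\le1+\Psi_n(x)$, and put $\eta=1/(\beta_0^2\log(\ee n))\le1$. Restrict \eqref{eq:e1} to
\[
 (1+\eta)\beta_0\le\beta\le(1+2\eta)\beta_0,\qquad n\le N\le(1+\eta)n .
\]
This region has mixing weight at least a constant times $\eta^2/(\beta_0\log^2(\ee n))$. On it, $N/(n\beta^2)\le\beta_0^{-2}\le1$ and $2\beta\le6\beta_0$, and
\[
 \Phi_N(\beta)-\Phi_n(\beta_0)\le2\eta\beta_0\log n+3\eta\beta_0+8\eta\beta_0^2\le13 .
\]
Hence $\log e_n\ge x-\Psi_n(x)-O(\beta_0+\log\log(\ee n))$, and the error term is $O(\sqrt{1+\Psi_n(x)})$.

(ii) Put $T(x)=x+\log U(\ell_n\ge x)$. Markov's inequality and Theorem~\ref{thm:mgf}(i) give $T(x)\le\Psi_n(x)+2\sqrt{1+\Psi_n(x)}$. Since $\Psi_n(x)\ge2\sqrt x-1\to\infty$, this is the required upper bound.

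For the lower bound, note first that $T$ is increasing. Indeed, multiplying all observations by $\ee^{-y/n}$ adds $y$ to $\ell_n$ and multiplies volumes by $\ee^{-y}$. By passing to subsequences, assume that $x/\log n\to\zeta\in[0,\infty]$. Let $\delta>0$ be small, and put $x'=(1-\delta)x$.

Case 1: $\zeta\le1/2$. Eventually $x'\le c\log n$ for some $c<1/2$. For $\beta<1$, Theorem~\ref{thm:mgf}(i) gives $U(\ell_n\le c\log n)\le n^{c(\beta^{-2}-1)+\beta-1}$, and the exponent is negative for $\beta$ close to one. Thus $T(x)\ge T(x')=x'-o(1)\ge(1-\delta)\Psi_n(x)-o(1)$.

Case 2: $\zeta>1/2$. Take $\delta$ so small that $(1-\delta)\zeta>1/2$. The minimizer $\beta$ for $\Psi_n(x')$ eventually solves
\[
 u:=x'/\beta^2=\tfrac12\beta\log n+\beta^2 .
\]
So $\liminf\beta>1$, $\beta^2\le\sqrt x=o(n)$ and $\Phi_n(\beta)\le2u$. Let $\tilde U$ have density $\ee^{(1-\beta^{-2})\ell_n}/M_n(\beta)$ with respect to $U$. For fixed $s$ close to zero, Theorem~\ref{thm:mgf}(ii) yields
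\[
 \log\E_{\tilde U}\ee^{su\ell_n/x'}=\log M_n\big(\beta/\sqrt{1-s}\big)-\log M_n(\beta)=u\{s+O(s^2)+o(1)\}.
\]
Since $u\to\infty$, Chernoff's bound shows that $\ell_n/x'\to1$ in probability under $\tilde U$. Hence there is $y=(1+o(1))x'$ with $\tilde U(y\le\ell_n\le y+1)\ge1/x$ for large $n$. Undoing the change of measure,
\[
 T(x)\ge T(y)\ge y/\beta^2+\log M_n(\beta)-1-\log x=(1+o(1))\Psi_n(x').
\]
By concavity, $\Psi_n(x')\ge(1-\delta)\Psi_n(x)$.

In both cases let $\delta\downarrow0$. Finally, if $\alpha$ is the supremum of $p_n$ on $\{\ell_n\ge x\}$, then $U(\ell_n\ge x)\le U(p_n\le\alpha)\le\alpha$.
\end{proof}

The \emph{level distribution} $\sigma$ of a calibrator $f$ is the image of Lebesgue measure under $f$. The elements of $\cD_{a,b}$ correspond to the distributions on $[a,b]$ with mean one, and $L^1$ convergence corresponds to weak convergence. The image of $\{f'=0\}$ is a null set, and change of variables applies on $\{-\infty<f'<0\}$. Hence the absolutely continuous part of $\sigma$ has a density $\rho$ with $\rho(f(z))=1/|f'(z)|$ on the latter set and $\rho=0$ off its image. This gives
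\begin{equation}\label{eq:J}
 J(f)=\int_a^b\{\rho(\lambda)/\lambda\}^{1/3}\diff\lambda .
\end{equation}

\begin{lem}\label{lem:dual}
For $f\in\cD_{0,b}$,
\[
 \frac32J(f)=\inf_\theta\Big\{\int_0^1\theta(f)\diff z+\int_0^b\frac{\mathrm{d}\lambda}{\sqrt{2\lambda\theta(\lambda)}}\Big\},
\]
where the infimum is over the strictly positive continuous functions on $[0,b]$. In particular, $J$ is upper semicontinuous on $\cD_{0,b}$.
\end{lem}

\begin{proof}
For $\rho\ge0$ and $\lambda>0$, the infimum of $\rho\theta+(2\lambda\theta)^{-1/2}$ over $\theta>0$ is $\frac32(\rho/\lambda)^{1/3}$. By \eqref{eq:J}, the expression in braces is therefore at least $\frac32J(f)$.

Conversely, let $\theta_q$ be the pointwise minimizer within $[1/q,q]$, redefined as $1/q$ on a Lebesgue null set that carries the singular part of $\sigma$. By dominated convergence, the expression at $\theta_q$ tends to $\frac32J(f)$ as $q\to\infty$. Each $\theta_q$ can be approximated in $L^1(\sigma+\lambda^{-1/2}\mathrm{d}\lambda)$ by continuous functions with values in $[1/q,q]$. Semicontinuity follows because $f\mapsto\int\theta(f)$ is continuous.
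\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
(i) We may enlarge $b$ to an integer. Consider an index $i$ with $b_i=b$, and write $\theta=\theta_i$ and $\Theta=\Theta_{n,i}$. Split the integral in $V_n(\Theta)$ at $b$. Below $b$, use the bound on $B_0$ in \eqref{eq:B}. Above $b$, substitute $v=\log(\lambda/b)$, so that $\kappa_b(\lambda)/\lambda=v-1+\ee^{-v}$. By \eqref{eq:g}, this part is at most $\sum_{k\le n}2g(k/2)/(kg(k))\le\sum_{k\le n}2/k$. Thus
\[
 V_n(\Theta)\le n^{1/3}\int_0^b\frac{\mathrm{d}\lambda}{\sqrt{2\lambda\theta(\lambda)}}+O(\log n).
\]
Let $f\in\cD_{0,b}$, and let $D=\KL(\hat f_n\,\|\,f)$ be the Kullback--Leibler divergence. The function $\log f$ is decreasing, and the distribution with density $\hat f_n$ is stochastically smaller than the empirical distribution. Therefore
\[
 \sum_{t=1}^n\log f(z_t)\le n\int\hat f_n\log f=\ell_n-nD,
\]
and we may assume $D<\infty$. Writing $D=\int\{\hat f_n\log(\hat f_n/f)-\hat f_n+f\}$ and using $f\le b$ gives $D\ge\int\kappa_b(\hat f_n)$. By Pinsker's inequality,
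\[
 n^{1/3}\int\{\theta(\hat f_n)-\theta(f)\}\le n^{1/3}\|\theta'\|_\infty\sqrt{2D}\le nD/2+\|\theta'\|_\infty^2 .
\]
For large $n$ we have $e_n\ge2^{-i}E_n^\Theta/(3n(n+1))$. Combining these bounds,
\[
 \sum_{t=1}^n\log f(z_t)-\log e_n\le n^{1/3}\Big\{\int_0^1\theta(f)\diff z+\int_0^b\frac{\mathrm{d}\lambda}{\sqrt{2\lambda\theta(\lambda)}}\Big\}+O(\log n),
\]
uniformly in $z$ and $f$, with a constant that depends on $i$. Let $\delta>0$. By Lemma~\ref{lem:dual}, each $f\in\cC$ has an index $i$ for which the expression in braces is below $\frac32\sup_{\cC}J+\delta$, and this persists in a neighbourhood of $f$. Since $\cC$ is compact, finitely many indices suffice.

(ii) Fix $f\in\cC$. First replace $f$ by $(1-\delta)f+\delta$, and then convolve its level distribution with the uniform distribution on a short interval centred at zero. For small changes the result stays in $\cC$. By Fatou's lemma, applied first to the definition of $J$ and then, with Lebesgue's differentiation theorem, to \eqref{eq:J}, the decrease in $J$ is arbitrarily small. So we may assume that $\sigma$ has a bounded density $\rho$ with compact support in $(a,b)$.

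Fix a small $\eta>0$, and put $n'=(1-\eta)n$ and $s(\lambda)=\frac12\{n'\lambda^2\rho(\lambda)\}^{-2/3}$. Let $\{(k_j,\lambda_j)\}$ be a Poisson process on $\N\times\{\rho>0\}$ with intensity $\ee^{-ks(\lambda)}\nu$. By \eqref{eq:B} and dominated convergence, its total intensity is
\[
 \mu_n=\int B_0(s(\lambda))\frac{\mathrm{d}\lambda}\lambda\sim (n')^{1/3}J(f).
\]
In the same way, $W=\sum_jk_js(\lambda_j)$ has mean $\int sB_1(s)\diff\lambda/\lambda\sim\frac12(n')^{1/3}J(f)$ and variance $\int s^2B_2(s)\diff\lambda/\lambda=O(n^{1/3})$. For bounded $\phi$, the sum $\sum_jk_j\phi(\lambda_j)/(n\lambda_j)$ has mean tending to $(1-\eta)\int\phi\diff\sigma$ and variance $O(n^{-1/3})$. There are thus sets $\mathcal G_n$ of configurations, with probability tending to one, on which uniformly
\[
 W\sim\tfrac12(n')^{1/3}J(f),\qquad\sum_j\frac{k_j}{n\lambda_j}\,\delta_{\lambda_j}\to(1-\eta)\sigma\quad\text{weakly},
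\]
where $\delta_\lambda$ is the point mass at $\lambda$. By the formula for the law of a Poisson process,
\begin{equation}\label{eq:gas}
 \sum_m\frac1{m!}\int\one_{\mathcal G_n}\diff\nu^{\otimes m}=\ee^{\mu_n}\E\big(\ee^W\one_{\mathcal G_n}\big)=\exp\big\{(\tfrac32+o(1))(n')^{1/3}J(f)\big\}.
\end{equation}

We add one block to meet the constraints in \eqref{eq:blocks}. On $\mathcal G_n$, both $k_0=n-\sum_jk_j$ and $R=n-\sum_jk_j/\lambda_j$ are asymptotic to $\eta n$, because $\sigma$ has mean one and mass one. Add a block $(k_0,\lambda_0)$ with $R-1\le k_0/\lambda_0\le R$. Such blocks have $\nu$-measure at least $1/(ng(n))$, and $\lambda_0\to1$. The completed configuration describes samples whose maximum $z^*$ is at least $1-1/n$.

For such a sample, $f^*(z)=z^*\hat f_n(z^*z)$ is a calibrator with $\prod_tf^*(z_t)\ge(z^*)^n\ee^{\ell_n}\ge \ee^{\ell_n}/4$. For large $n$ its values lie in $[a,b]$, and its level distribution converges uniformly to $(1-\eta)\sigma+\eta\delta_1$. Hence $f^*\in\cC$ if $\eta$ is small and $n$ is large. Let $\mathcal A_n$ be the set of samples with $z^*\ge1-1/n$ and $f^*\in\cC$. The additional block changes $1/m!$ into $1/(m+1)!$, with $m+1\le n$. By \eqref{eq:blocks}, $\E_U(\ee^{\ell_n}\one_{\mathcal A_n})$ is therefore at least $n^{-2}$ times \eqref{eq:gas}.

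On $\mathcal A_n$ we have $\ee^{\ell_n}\le4\exp\{\Reg_n(E_n,\cC)\}E_n$, unless the regret is infinite. Taking expectations under $U$ gives
\[
 \Reg_n(E_n,\cC)\ge(\tfrac32+o(1))(1-\eta)^{1/3}J(f)\,n^{1/3}.
\]
Let $\eta\downarrow0$ and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
We show that $\max_{\cD_{a,b}}J=\Lambda_{a,b}^{2/3}$. For $t$ in the stated range, $w(\lambda)=1+t(\lambda-1)$ is positive on $[a,b]$, and $\int w\rho\le\int w\diff\sigma=1$. By \eqref{eq:J} and H\"older's inequality,
\[
 J(f)=\int_a^b(w\rho)^{1/3}(\lambda w)^{-1/3}\diff\lambda\le\Big(\int_a^b(\lambda w)^{-1/2}\diff\lambda\Big)^{2/3}.
\]
The last integral is convex in $t$, with derivative $-\frac12\int_a^b(\lambda-1)\lambda^{-1/2}w^{-3/2}\diff\lambda$. This derivative tends to $-\infty$ and $+\infty$ at the two ends of the range, so it vanishes at an interior minimizer. There, the probability density $\rho\propto\lambda^{-1/2}w^{-3/2}$ has mean one and gives equality.
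\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:piece}]
Suppose that $f$ is monotone on each interval $I$ of a partition, and put $p_I=\int_If$. Map $I$ affinely onto the unit interval, with a reflection if $f$ increases on $I$. The conditional density on $I$ then becomes a calibrator $f_I$, and a change of variables gives
\begin{equation}\label{eq:add}
 J(f)=\sum_Ip_I^{1/3}J(f_I).
\end{equation}

Upper bound: Let $\pi$ be a partition into $q$ intervals with endpoints in $\{0,1/n,\dots,1\}$, together with an orientation of each interval. Let $z^I$ be the $n_I$ observations in $I$ after the affine map. With $e_0=1$, set
\[
 E^\pi(z)=(n+1)^{-q}\prod_I\Big(\frac{n_I}{n|I|}\Big)^{n_I}e_{n_I}(z^I).
\]
Each of the at most $(n+1)^q$ count vectors contributes at most $(n+1)^{-q}$ to the integral of $E^\pi$, so $E^\pi$ is an e-value for $U$. There are at most $(2n)^q$ choices of $\pi$ with $q$ intervals. Therefore
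\[
 \tilde e_n=\frac1{n(n+1)}\sum_\pi(4n)^{-q(\pi)}E^\pi
\]
satisfies $\E_U\sum_n\tilde e_n\le1$. It is bounded by the martingale of conditional expectations of this sum, so it is an e-process.

Given $f\in\cM^r_{a,b}$, raise it to $b$ on the at most $2r$ grid cells that touch a breakpoint, and renormalize. This lowers its log-likelihood by at most $2rb$ and moves it by $O(1/n)$ in $L^1$. The modified density is monotone on the intervals of some $\pi$ with $q\le3r$, and all its pieces $f_I$ lie in $\cD_{0,b/a}$. With $\hat p_I=n_I/n$, and $p_I$ and $f_I$ referring to the modified density,
\begin{equation}\label{eq:pieces}
 \sum_{t=1}^n\log f(z_t)-\log\tilde e_n\le\sum_I\Reg_{n_I}(e_{n_I},\{f_I\})-n\KL(\hat p\,\|\,p)+O(\log n).
\end{equation}
By Theorem~\ref{thm:bounded}(i), each summand is $O(n_I^{1/3})$, uniformly.

Take any sequence of samples and of densities in $\cC$. By compactness, we may pass to a subsequence along which $q$ and the orientations are constant, and the endpoints, $p$, $\hat p$ and all $f_I$ converge. The densities then converge to some $f^\infty\in\cC$. If $p$ and $\hat p$ have different limits, \eqref{eq:pieces} tends to $-\infty$. Otherwise, intervals with $p_I\to0$ contribute $o(n^{1/3})$. Each other interval contributes at most $(\frac32J(f_I^\infty)+o(1))(np_I)^{1/3}$, by Theorem~\ref{thm:bounded}(i) for small closed balls and the semicontinuity of $J$. By \eqref{eq:add}, the total is at most $(\frac32J(f^\infty)+o(1))n^{1/3}$.

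Lower bound: Let $f\in\cC$ with $\cC$ open. As before, we may assume that its values lie in a compact subset of $(a,b)$. Keep its partition and its masses $p_I$ fixed. Let $\cC_I$ be an open neighbourhood of $f_I$ in $\cD_{a|I|/p_I,\,b|I|/p_I}$, so small that all densities assembled from these neighbourhoods lie in $\cC$. Fix counts $n_I=np_I+O(1)$, whose multinomial probability under $p$ is $n^{-O(1)}$. Restricting to samples with these counts gives
\[
 \int\sup_{h\in\cC}\prod_{t=1}^nh(z_t)\diff z\ge n^{-O(1)}\prod_I\int\sup_{h\in\cC_I}\prod_{t=1}^{n_I}h(z_t)\diff z .
\]
The proof of Theorem~\ref{thm:bounded}(ii) bounds the logarithm of the $I$-th integral from below by $(\frac32J(f_I)-o(1))n_I^{1/3}$. The left side is at most $\exp\Reg_n(E_n,\cC)$, and \eqref{eq:add} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Upper bound: Put $S_n=\sum_{t\le n}\log f(Z_t)$. By Theorem~\ref{thm:bounded}(i) and $e_n\ge1/3$, there is $c$ with $\log e_n\ge S_n-cn^{1/3}$ for all $n$ and all $f\in\cC$. The increments of $S_n$ are at most $\log b$. So $T=\min(\tau_\alpha,m)$ satisfies $S_T\le A+cT^{1/3}+\log b$. Wald's identity and Jensen's inequality give
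\[
 K(f)\E_fT\le A+c(\E_fT)^{1/3}+\log b .
\]
By Pinsker's inequality, $K$ is bounded away from zero on $\cC$. It follows first that $\E_fT=O(A)$ and then that $K(f)\E_fT\le A+O(A^{1/3})$, uniformly in $m$ and $f$. Let $m\to\infty$.

Lower bound: Choose $f_0$ in the interior of $\cC$ that is linear with slope $-\xi<0$ on some interval. Divide this interval into $q$ cells of length $h$. Let $\phi_j$ be one period of the sine function on cell $j$, and zero elsewhere. For large $q$, all densities
\[
 f_\omega=f_0+\frac{\xi h}{2\pi}\sum_{j=1}^q\omega_j\phi_j,\qquad\omega\in\{-1,1\}^q,
\]
belong to $\cC$. Put $m=\lfloor A/(2\log b)\rfloor$. Under $f_\omega$, the statistic $\sum_{t\le m}\{\phi_j(Z_t)-\int\phi_jf_0\}$ has mean $m\omega_j\xi h^2/(4\pi)$ and variance at most $mbh$. Take $q=\lfloor cm^{1/3}\rfloor$ with $c>0$ small. By Chebyshev's inequality, the sign of the statistic equals $\omega_j$ with probability at least $7/8$. Also $P_{f_\omega}(\tau\le m)\le b^m\alpha\le\sqrt\alpha\le1/8$ for small $\alpha$.

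Let $\omega$ be uniformly distributed. Each of its independent coordinates can be recovered from the stopped sample with error probability at most $1/4$. By Fano's inequality, the mutual information $I$ between $\omega$ and the stopped sample is at least a constant times $q$, hence at least $c_1A^{1/3}$.

We may assume that all $\E_{f_\omega}\tau$ are finite. Let $P_\omega^\tau$ and $U^\tau$ be the laws of the stopped sample, and let $\bar P^\tau$ be the average of the $P^\tau_\omega$. By Wald's identity,
\[
 2^{-q}\sum_\omega K(f_\omega)\E_{f_\omega}\tau=2^{-q}\sum_\omega\KL(P_\omega^\tau\,\|\,U^\tau)=I+\KL(\bar P^\tau\,\|\,U^\tau).
\]
The event $\{\tau<\infty\}$ has probability one under $\bar P^\tau$ and at most $\alpha$ under $U^\tau$. So the last divergence is at least $A$.
\end{proof}

\end{document}
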